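# THE COMPLEXITY OF CONDITIONAL SUBGRADIENT METHODS FOR QUASI-CONVEX OPTIMIZATION OVER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method minimizes a Lipschitz quasi-convex function to accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps, provided that the Lipschitz bound holds on a full ball around a solution. We determine the complexity when regularity is assumed only on the constraint set, and this set is the nonnegative orthant, the positive semidefinite cone or, more generally, a matrix symmetric cone of rank $n$. Suppose that the objective has a minimizer of norm at most $R$ and satisfies the Hölder condition of order $p$ with modulus $L$ on the cone, and put $\kappa=R(L/\epsilon)^{1/p}$. For $\kappa\ge120$ and $n\ge\kappa^4$, the deterministic first-order oracle complexity is
$$\Theta\big(\kappa^3\log(\kappa\log n)\big),$$
with absolute constants. The upper bound is attained by an explicit method that takes $R$ and $\kappa$ as inputs and accepts arbitrary nonzero conditional quasi-subgradients. The lower bound holds for every local oracle and, when $p=1$, for objectives that are $L$-Lipschitz on the whole cone. For $\kappa\ge480$ and $n\ge\kappa^{12}$, randomized first-order methods also need $\Omega(\kappa^3)$ queries. Thus, already on a high-dimensional orthant, Lipschitz quasi-convex minimization is polynomially harder than Lipschitz convex minimization.

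*2020 Mathematics Subject Classification.* Primary 90C26, 90C60; Secondary 65K05.

*Key words and phrases.* Conditional subgradient method; quasi-convex optimization; oracle complexity; symmetric cone.

## 1. Introduction

This paper is concerned with the problem
$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$
in which $X$ is a closed convex cone and $f$ is quasi-convex on $X$. The solution set and the optimal value are written $X^*$ and $f_*$. The main examples of $X$ are the orthant $\mathbb R^n_+$, which is the natural domain of utility and production functions, and the cone of positive semidefinite $n\times n$ matrices.

Since the work of Nesterov [12] and Kiwiel [9], quasi-convex minimization has been known to admit the same efficiency estimate as convex minimization. Suppose that $x^*\in X^*$, $\|x^*\|\le R$ and $f(y)-f_*\le L\|y-x^*\|^p$. Then the projected quasi-subgradient method finds an $\epsilon$-optimal point in $O(\kappa^2)$ steps, in any dimension, where
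$$\kappa:=R\,(L/\epsilon)^{1/p}.\tag{1.2}$$
See [7, 13] for later developments. This estimate needs the Hölder bound on a full ball around $x^*$, including its infeasible points. For Lipschitz convex functions that is no restriction, since they extend to the whole space with the same constant. For quasi-convex functions it is a real one: De Bernardi and Veselý [4, Theorem 5.3] showed that every convex body of dimension at least two carries a Lipschitz quasi-convex function with no Lipschitz quasi-convex extension.

Conditional subgradient methods, introduced for convex problems by Larsson, Patriksson and Strömberg [10], work with the restriction of $f$ to $X$. Hu, Yu, Li and Yang [8] carried the idea over to quasi-convex problems. They proved convergence for the special direction formed from a unit quasi-subgradient and a unit normal to $X$, under a Hölder condition on the whole space. They also observed [8, Remark 3.1] that the usual theory breaks down for general conditional quasi-subgradients. The next example shows that the difficulty persists at interior points.

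**Example 1.1.** Let $X=\mathbb R^n_+$ and $f(x)=\min\{\|x-e_1\|,\frac12\}$, and let $\mathbf 1$ be the all-ones vector. At $x=\mathbf 1/(2n)$, the unit vector $g=-\mathbf 1/\sqrt n$ satisfies $\langle g,y-x\rangle\le0$ for every $y\in X$ with $f(y)<f(x)$. Here $f(x)-f_*=\frac12$, whereas $\langle g,x-e_1\rangle=1/(2\sqrt n)$. The inequality on which the usual analysis rests [8, Lemma 2.3] therefore fails by a factor of $\sqrt n$.

We ask how many oracle calls (1.1) requires when all assumptions and all information refer to $X$ alone. The estimates known to us depend heavily on the dimension. On $\mathbb R^n_+$, inscribing a ball in the feasible part of a sublevel set gives $O(n\kappa^2)$, and the center of gravity method [11] gives $O(n\log\kappa)$.

We answer the question for the orthant, the semidefinite cone and the other cones of Definition 2.1. If $X$ has rank $n$, $\kappa\ge120$ and $n\ge\kappa^4$, then the deterministic complexity is
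$$\Theta\big(\kappa^3(\log\kappa+\log\log n)\big).\tag{1.3}$$
The upper bound comes from a conditional subgradient method that accepts any nonzero conditional quasi-subgradient and needs neither continuity nor an extension of $f$. It reduces the dependence on $n$ from linear to doubly logarithmic, and it removes the obstruction of [8, Remark 3.1] on these cones. The lower bound shows that the exponent $3$ and both logarithms are unavoidable, even if the method sees the entire germ of $f$ at each query. The exponent $3$ also persists for randomized first-order methods when $\kappa\ge480$ and $n\ge\kappa^{12}$.

Several tools are borrowed. The update by factors $1-t$ is the "Prod" rule of Cesa-Bianchi, Mansour and Stoltz [3]. Learning rates that depend on a scale appear in Bubeck et al. [1]. The use of the Golden–Thompson inequality follows Tsuda, Rätsch and Warmuth [15]; see [2] for multiplicative updates over symmetric cones. Resisting oracles go back to Nemirovski and Yudin [11]. The new ingredients are a nested selection of subspaces, which gives the factor $\log\log n$, a feasible comparison point that moves with the subgradient (Lemma 3.5), and the adversary of Lemma 4.2.

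Section 2 fixes the setting and collects elementary inequalities. Section 3 presents the method and its analysis, including inexact oracles and finite convergence. Section 4 proves the lower bounds.

## 2. Notations and preliminary results

Scalar functions act on symmetric matrices through their eigenvalues. In particular, $g=g_+-g_-$ and $|g|=g_++g_-$. The semidefinite order is written $\preceq$, a projector is a symmetric idempotent matrix, and $\mathbf B(z,r)$ is the closed ball with center $z$ and radius $r$.

**Definition 2.1.** Let $\mathbb A$ be a linear space of real symmetric matrices that contains $I$ and is closed under squaring. Let $\operatorname{tr}$ be a positive multiple of the usual trace such that every nonzero projector in $\mathbb A$ has trace at least $1$, and $I$ is a sum of $n$ projectors in $\mathbb A$ of trace $1$. Put $\langle a,b\rangle=\operatorname{tr}(ab)$ and $\|a\|^2=\operatorname{tr}(aa^\top)$. We call $X=\{x\in\mathbb A:x\succeq0\}$ a *matrix symmetric cone of rank $n$*.

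The diagonal $n\times n$ matrices give $\mathbb R^n_+$ with the Euclidean norm. All symmetric $n\times n$ matrices give the semidefinite cone with the Frobenius norm, and block diagonal matrices give products of such cones. The space $\mathbb A$ is closed under scalar functions and under $(a,b)\mapsto aba$; see [5]. A reader interested only in the orthant may read every matrix operation coordinatewise.

**Definition 2.2.** For $x\in X$ and $\sigma\ge0$, the *conditional $\sigma$-quasi-subdifferential* of $f$ at $x$ is
$$\partial^*_{X,\sigma}f(x):=\{g\in\mathbb A:\ \langle g,y-x\rangle\le0\ \text{ for all }y\in X\text{ with }f(y)<f(x)-\sigma\}.$$

For $\sigma=0$ this is the conditional quasi-subdifferential of [8]. When $f$ is quasi-convex, it contains a nonzero element by the separation theorem. Our standing assumption is the following.

- $X$ is a matrix symmetric cone of rank $n$, the function $f:X\to\mathbb R$ is quasi-convex, and some $x^*\in X^*$ satisfies
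$$\|x^*\|\le R,\qquad f(y)-f_*\le L\|y-x^*\|^p\quad\text{for all }y\in X.\tag{2.1}$$

A *first-order oracle* returns $f(x)$ and a nonzero element of $\partial^*_{X,0}f(x)$. A method knows $X,L,p,R,\epsilon$, and its output counts as a query. The *deterministic complexity* $\mathcal N$ is the least $N$ for which some deterministic method finds a point $x\in X$ with $f(x)\le f_*+\epsilon$ among its first $N$ queries, for every admissible $f$ and every first-order oracle for $f$.

We use the Golden–Thompson inequality [6, 14]: $\operatorname{tr}e^{a+b}\le\operatorname{tr}(e^ae^b)$ for symmetric matrices $a,b$. We also need two elementary lemmas.

**Lemma 2.3.** *Let $s$ range over a finite set of integer powers of $2$.*

(i) *If $0\preceq a_s\preceq c\,sI$ for all $s$, then $\|\sum_sa_s\|^2\le3c\sum_ss\operatorname{tr}a_s$.*

(ii) *If $g$ is symmetric, the $P_s$ are projectors and $\theta>0$, then*
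$$\sum_ss\operatorname{tr}(P_sgP_s-\theta sI)_+\le\frac2\theta\|g_+\|^2.$$

*Proof.* (i) The squared norm equals $\sum_s\langle a_s,\,a_s+2\sum_{s'<s}a_{s'}\rangle$, and the second argument is at most $3c\,sI$.

(ii) Let $\Pi$ be the spectral projector of $P_sgP_s$ for the eigenvalues above $\theta s$. Since $\Pi\preceq P_s$,
$$\operatorname{tr}(P_sgP_s-\theta sI)_+=\langle\Pi,g-\theta sI\rangle\le\operatorname{tr}(g-\theta sI)_+.$$
For each eigenvalue $t>0$ of $g$ we have $\sum_ss(t-\theta s)_+\le t\sum_{s<t/\theta}s\le2t^2/\theta$. Summing over the eigenvalues gives the claim. □

Define
$$\ell(t):=-\ln\max\{1-t,\tfrac12\},\qquad \alpha(t):=\sqrt{\ell(t)/t},\qquad\alpha(0):=1.$$

**Lemma 2.4.** *For every $t\in\mathbb R$,*
$$e^{-\ell(t)}=1-t+(t-\tfrac12)_+,\quad \ell(t)\le2t_+,\quad 0<\alpha(t)^2\le2,\quad(\alpha(t)-1)^2\le4t_+-\ell(t).$$

*Proof.* The identity is immediate. For the inequalities, note that $(\alpha-1)^2\le|\alpha^2-1|$.

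If $t=-u<0$, then $u/(1+u)\le\ln(1+u)\le u$. Hence $1/(1+u)\le\alpha^2\le1$ and $1-\alpha^2\le u/(1+u)\le-\ell(t)$.

If $0<t\le\frac12$, then $1\le\alpha^2\le1/(1-t)\le1+2t$. If $t>\frac12$, then $\alpha^2=(\ln2)/t\le2$, so $(\alpha-1)^2\le1\le2t$. In both cases $\ell(t)\le2t$ and $(\alpha-1)^2\le2t\le4t-\ell(t)$. □

## 3. A multiscale conditional subgradient method and its convergence analysis

Replacing $f$ by $f(R\,\cdot)$, we assume in this section that $R=1$. Given $\kappa\ge1$, set
$$\eta=\frac1{40\kappa},\qquad m=\Big\lceil\log_2\frac{\sqrt n}{\eta}\Big\rceil,\qquad J=\lceil\log_2(2m)\rceil,\qquad M=\frac m\eta,$$
$$\delta=M^{-14},\qquad T=\lceil60\,\eta^{-3}\ln M\rceil.\tag{3.1}$$
Then $m\ge6$, $J\le m$ and $M\ge240$. The index $s$ ranges over the $m$ *scales* $1,\frac12,\dots,2^{-(m-1)}$.

**Algorithm 3.1.** For each scale $s$, maintain mutually orthogonal projectors $U_{s,0},\dots,U_{s,J}$ with sum $I$. Write $P_s:=U_{s,0}$, and maintain a symmetric matrix $\Theta_s=P_s\Theta_sP_s$. Initially $U_{s,J}=I$, the other projectors are zero, and $\Theta_s=0$. For $k=0,\dots,T-1$, perform the following steps.

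1. Put $W_s:=\delta sP_se^{\Theta_s}$ and
$$x_k:=\sum_sW_s+v,\qquad v:=\frac{\eta}{mJ}\sum_s\sum_{j=1}^J\frac{U_{s,j}}{\|U_{s,j}\|},$$
where terms with $U_{s,j}=0$ are omitted.

2. If $\|x_k\|\le2$, obtain a nonzero $g_k\in\mathbb A$ from the oracle at $x_k$. Otherwise take $g_k=x_k$. Multiply $g_k$ by a positive number so that
$$\max\{\|(g_k)_+\|,\ -\langle g_k,x_k\rangle\}=\eta^2.\tag{3.2}$$

3. With $G_s:=P_sg_kP_s$, replace $\Theta_s$ by $\Theta_s-\ell(G_s/s)$. Then lower to $\ln(1/\delta)$ every eigenvalue of $\Theta_s$ that exceeds this value.

4. For $1\le j\le J$, let $E_{s,j}$ be the spectral projector of $U_{s,j}|g_k|U_{s,j}$ for the eigenvalues above $s\eta^4/J$. Simultaneously for all these $j$, subtract $E_{s,j}$ from $U_{s,j}$ and add it to $U_{s,j-1}$.

**Remark 3.2.** All matrices stay in $\mathbb A$, and
$$0\preceq W_s\preceq sI,\qquad v\succeq0,\qquad\|v\|\le\eta.\tag{3.3}$$
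For any $s$, the matrix $W_s$ dominates a positive multiple of $P_s$, and $v$ dominates a positive multiple of $I-P_s$. Hence $x_k$ is positive definite. In particular $-\langle g_k,x_k\rangle>0$ whenever $(g_k)_+=0$, so the normalization (3.2) is always possible. On the orthant, an iteration costs $O(nm)$ scalar operations.

The matrix $W_s$ tracks the part of a solution whose eigenvalues are of order $s$. It acts only on the range of $P_s$, which a direction enters after being selected $J$ times in Step 4. Note that (3.2) imposes no direct bound on $\|(g_k)_-\|$, which may contain a large normal component.

We first show that few directions ever reach the range of $P_s$. The quantity $s^2\operatorname{tr}U_{s,j}$ is essentially replaced by its square root from one level to the next, so about $\log\log n$ levels suffice. Below, all matrices refer to the iteration under discussion, before it updates them.

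**Lemma 3.3.** *Let $\iota_k:=\delta\sum_ss^2\operatorname{tr}E_{s,1}$. Then $\sum_{k<T}\iota_k\le1$.*

*Proof.* Write $g=g_k$. If $\|x_k\|\le2$, then (3.2) gives
$$\langle g_-,x_k\rangle=\langle g_+,x_k\rangle-\langle g,x_k\rangle\le3\eta^2.$$
Otherwise $g_-=0$, and the same bound holds. Let $U=U_{s,j}\ne0$ with $j\ge1$. Since $x_k\succeq\eta U/(mJ\|U\|)$,
$$\operatorname{tr}(U|g|U)\le(\eta^2+3\eta mJ)\|U\|\le4\eta mJ\sqrt{\operatorname{tr}U}.$$
By the definition of $E_{s,j}$, it follows that
$$s^2\operatorname{tr}E_{s,j}\le4mJ^2\eta^{-3}\sqrt{s^2\operatorname{tr}U_{s,j}}.$$

Fix $s$, and let $\rho_j$ be the largest value of $s^2\operatorname{tr}U_{s,j}$ during the run, including the final state. With $H:=4TmJ^2\eta^{-3}\ge1$, we obtain $\rho_J\le n$ and $\rho_{j-1}\le H\sqrt{\rho_j}$. Since $2^J\ge2m\ge\log_2n$,
$$\rho_0\le H^2n^{2^{-J}}\le2H^2.$$
The final $P_s$ is the sum of the projectors $E_{s,1}$ over all iterations, so $\sum_k\iota_k\le2\delta mH^2$. Finally, $T\le2M\eta^{-3}$ and $J\le m$ give $H\le8M^7/m^3$. Therefore $2\delta mH^2\le128/m^5\le1$. □

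Fix $z\in X$ with $\|z\|\le1$. Its eigenvalues lie in $[0,1]$. Let $Z_s$ be the spectral part of $z$ with eigenvalues in $(s/2,s]$. Then $Z_sZ_{s'}=0$ for $s\ne s'$, and
$$0\preceq Z_s\preceq sI,\qquad\sum_ss\operatorname{tr}Z_s\le2,\qquad\Big\|z-\sum_sZ_s\Big\|\le2^{-m}\sqrt n\le\eta.\tag{3.4}$$
Put $E_s:=\sum_{j=1}^JE_{s,j}$ and define
$$\Phi_k:=\sum_ss\big(\operatorname{tr}W_s-\langle Z_s,\Theta_s\rangle\big),\qquad\gamma_k:=-\sum_ss\langle Z_s,\ell(G_s/s)\rangle,\qquad e_k:=\sum_ss\langle Z_s,E_s\rangle.$$
The value $\Phi_T$ is defined in the same way from the final state.

We have $(G_s)_+\preceq\eta^2sI+(G_s-\eta^2sI)_+$. Thus (3.2), (3.4) and Lemma 2.3(ii) with $\theta=\eta^2$ yield
$$\sum_s\langle Z_s,(G_s)_+\rangle\le4\eta^2.\tag{3.5}$$
As $\ell(t)\le2t_+$, this gives $\gamma_k\ge-8\eta^2$, and hence
$$\gamma_k+\langle g_k,x_k\rangle\ge-9\eta^2.\tag{3.6}$$

The next lemma is the basic inequality of the method.

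**Lemma 3.4.** *For every $k<T$,*
$$\Phi_{k+1}\le\Phi_k-\big(\gamma_k+\langle g_k,x_k\rangle\big)+2\eta^3+\iota_k.$$

*Proof.* Let $\widetilde\Theta_s=\Theta_s-\ell(G_s/s)$ and $\widetilde W_s=\delta sP_se^{\widetilde\Theta_s}$. Apply the Golden–Thompson inequality on the range of $P_s$. By Lemma 2.4 and (3.3),
$$s\operatorname{tr}\widetilde W_s\le s\langle W_s,e^{-\ell(G_s/s)}\rangle\le s\operatorname{tr}W_s-\langle g_k,W_s\rangle+s\operatorname{tr}(G_s-\tfrac s2I)_+.$$
By Lemma 2.3(ii), the last terms sum to at most $4\eta^4\le\eta^3$. Moreover,
$$-\sum_s\langle g_k,W_s\rangle=-\langle g_k,x_k\rangle+\langle g_k,v\rangle\le-\langle g_k,x_k\rangle+\eta^3.$$
Passing from $\Theta_s$ to $\widetilde\Theta_s$ therefore changes the potential by at most $-\gamma_k-\langle g_k,x_k\rangle+2\eta^3$.

The truncation in Step 3 subtracts $Y=(\widetilde\Theta_s-\ln(1/\delta)I)_+$ from $\widetilde\Theta_s$. It subtracts $s(e^Y-I)\succeq sY$ from $\widetilde W_s$. Since $\langle Z_s,Y\rangle\le s\operatorname{tr}Y$, it does not increase the potential. Finally, Step 4 adds $\delta sE_{s,1}$ to $W_s$, which contributes $\iota_k$. □

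We now use the information carried by $g_k$. We test it at a nearby feasible point, constructed so as to absorb the nonlinearity of the update.

**Lemma 3.5.** *Suppose that $e_k\le\eta^2$ and*
$$\langle g_k,y-x_k\rangle\le0\quad\text{for all }y\in X\cap\mathbf B(z,1/\kappa).\tag{3.7}$$
*Then $\gamma_k+\langle g_k,x_k\rangle\ge3\eta^3$.*

*Proof.* We drop the index $k$. If $\gamma>2\eta^2$, the claim follows from (3.2). So assume that $\gamma\le2\eta^2$. Define
$$A_s:=P_s\,\alpha(G_s/s),\qquad V_s:=I-P_s-E_s,\qquad y:=\sum_s(A_s+V_s)Z_s(A_s+V_s)\in X.$$

*Step 1: $y$ is close to $z$.* Put
$$D_s:=A_s+V_s-I=(\alpha(G_s/s)-I)-E_s.$$
The two terms on the right act on orthogonal subspaces, so $D_s^2=(\alpha(G_s/s)-I)^2+E_s\preceq I$. By Lemma 2.4 and (3.5),
$$Q:=\sum_ss\langle Z_s,D_s^2\rangle\le16\eta^2+\gamma+e\le19\eta^2.$$
Since $Z_sZ_{s'}=0$ for $s\neq s'$,
$$\Big\|\sum_sD_sZ_s\Big\|^2=\sum_s\operatorname{tr}(D_sZ_s^2D_s)\le Q.$$
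Also $0\preceq D_sZ_sD_s\preceq sI$, so Lemma 2.3(i) gives $\|\sum_sD_sZ_sD_s\|^2\le3Q$. Expanding $y=\sum_s(I+D_s)Z_s(I+D_s)$ and using (3.4), we get
$$\|y-z\|\le\eta+(2+\sqrt3)\sqrt Q\le18\eta.$$

*Step 2: an upper bound on $\langle g,y\rangle$.* We have $\|y\|\le3/2$. Hence both points
$$y+13\eta^{-1}g_+\qquad\text{and}\qquad(1-13\eta)y$$
belong to $X\cap\mathbf B(z,40\eta)=X\cap\mathbf B(z,1/\kappa)$. If $\|g_+\|=\eta^2$, apply (3.7) to the first point and use $\langle g,g_+\rangle=\eta^4$. Otherwise $\langle g,x\rangle=-\eta^2$, and (3.7) at the second point gives $\langle g,y\rangle\le-\eta^2/(1-13\eta)$. In either case,
$$\langle g,y\rangle\le\langle g,x\rangle-13\eta^3.\tag{3.8}$$

*Step 3: a lower bound on $\langle g,y\rangle$.* Put $a=\sum_sA_sZ_sA_s$ and $b=\sum_sV_sZ_sV_s$. The choice of $\alpha$ gives $A_sgA_s=s\ell(G_s/s)$, so $\langle g,a\rangle=-\gamma$. Since $A_s^2\preceq2I$, Lemma 2.3(i) and (3.4) give $\|a\|^2\le24$. Thus
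$$\langle|g|,a\rangle=2\langle g_+,a\rangle+\gamma\le12\eta^2.$$
The projector $V_s$ is the orthogonal sum of the $J$ projectors $U_{s,j}-E_{s,j}$. The compression of $|g|$ to each of them is at most $s\eta^4/J$. The triangle and Cauchy–Schwarz inequalities, applied to $|g|^{1/2}V_s\xi$ for an arbitrary vector $\xi$, then give $V_s|g|V_s\preceq s\eta^4I$. By (3.4), $\langle|g|,b\rangle\le2\eta^4$.

Writing $g=|g|^{1/2}\operatorname{sgn}(g)|g|^{1/2}$ and using Cauchy–Schwarz once more, we obtain
$$\Big|\sum_s\operatorname{tr}(Z_sA_sgV_s)\Big|\le\sqrt{\langle|g|,a\rangle\langle|g|,b\rangle}\le\sqrt{24}\,\eta^3.$$
Consequently,
$$\langle g,y\rangle\ge-\gamma-2\eta^4-2\sqrt{24}\,\eta^3\ge-\gamma-10\eta^3.$$
Together with (3.8), this proves the lemma. □

**Theorem 3.6.** *Let $\kappa\ge1$, and let $z\in X$ with $\|z\|\le1$. Whatever nonzero vectors the oracle returns, there are $k<T$ and $y\in X\cap\mathbf B(z,1/\kappa)$ such that $\|x_k\|\le2$ and $\langle g_k,y-x_k\rangle>0$.*

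*Proof.* Condition (3.7) holds automatically when $\|x_k\|>2$, because $g_k$ is then a positive multiple of $x_k$ and $\|y\|\le2$. So if the theorem fails, (3.7) holds for all $k<T$. Combine Lemma 3.4 with Lemma 3.5 when $e_k\le\eta^2$, and with (3.6) when $e_k>\eta^2$. In both cases,
$$\Phi_{k+1}\le\Phi_k-\eta^3+10e_k+\iota_k.$$
The positive semidefinite matrix $\sum_jjU_{s,j}$ starts at $JI$ and decreases by $E_s$ in each iteration. By (3.4), this gives $\sum_ke_k\le2J$. Also $\Phi_0=0$, while $\Theta_s\preceq\ln(1/\delta)I$ gives $\Phi_T\ge-2\ln(1/\delta)$. Summing over $k$, and using Lemma 3.3 and $J\le\log_2M\le\frac32\ln M$, we find
$$T\eta^3\le1+20J+28\ln M\le1+58\ln M<60\ln M.$$
This contradicts (3.1). □

The convergence results follow, for exact and inexact oracles alike.

**Theorem 3.7.** *Let $R=1$, $\kappa\ge1$ and $\sigma\ge0$. Suppose that the oracle in Algorithm 3.1 returns arbitrary nonzero elements of $\partial^*_{X,\sigma}f(x_k)$.*

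(i) *If $\kappa$ is given by (1.2), then some queried point $x_k$, $k<T$, satisfies $f(x_k)\le f_*+\epsilon+\sigma$.*

(ii) *If $\sigma=0$ and $X\cap\mathbf B(x^*,1/\kappa)\subseteq X^*$, then $x_k\in X^*$ for some $k<T$.*

*For $\kappa\ge2$ and $n\ge3$, one has $T=O(\kappa^3\ln(\kappa\ln n))$ with an absolute constant.*

*Proof.* Take $k$ and $y$ from Theorem 3.6 with $z=x^*$. Definition 2.2 forces $f(x_k)\le f(y)+\sigma$. In case (i), (2.1) gives $f(y)\le f_*+L\kappa^{-p}=f_*+\epsilon$. In case (ii), $f(y)=f_*$. The estimate of $T$ follows from (3.1). □

## 4. Lower bounds and optimality of the method

We construct the hard functions on the orthant and then transfer them to $X$. The first lemma turns a system of valid cuts into an objective.

**Lemma 4.1.** *Let $z\in\mathbb R^n_+$, $r>0$ and $C=\mathbb R^n_+\cap\mathbf B(z,r)$. Let $F:\mathbb R^n\to\mathbb R$ be convex, $1$-Lipschitz and negative on $C$. Take $K\ge1$ so large that $r+KF\le0$ on $C$, and put*
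$$\psi(t)=\min\Big\{t,\ r+\frac{t-r}K\Big\},\qquad \varphi(y)=\psi\big(\max\{\|y-z\|,\ r+KF(y)\}\big).$$
*Then $\varphi$ is continuous, nonnegative and quasi-convex on $\mathbb R^n$, vanishes only at $z$, and is $1$-Lipschitz on $\mathbb R^n_+$. On the open set $\{y:KF(y)>\|y-z\|\}$ we have $\varphi=r+F>r$, and there every subgradient of $F$ is a nonzero quasi-subgradient of $\varphi$.*

*Proof.* The function $\varphi$ is a continuous, strictly increasing transform of a nonnegative convex function that vanishes only at $z$. On $C$ it equals $\|y-z\|$. Where $\|y-z\|\ge r$, it equals
$$r+\max\{(\|y-z\|-r)/K,\ F(y)\}.$$
Both expressions are $1$-Lipschitz. A segment in $\mathbb R^n_+$ splits into at most three segments, on each of which one expression applies. This proves the Lipschitz bound.

The identity on the stated open set is immediate. At a point $x$ of that set, $\varphi(y)<\varphi(x)$ implies $F(y)<F(x)$, and $F(z)<0<F(x)$. The last assertion follows. □

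Let $c_1,\dots,c_n\in\mathbb A$ be projectors of trace $1$ with sum $I$. They are orthonormal, so $\pi(x)=(\langle c_i,x\rangle)_{i\le n}$ is a nonexpansive linear map with $\pi(X)=\mathbb R^n_+$. Given $\varphi$ as above, define
$$f(x):=L\big(\tau\,\varphi(\pi(x)/\tau)\big)^p,\qquad \tau:=(\epsilon/L)^{1/p}/r.\tag{4.1}$$
This function is continuous and quasi-convex on $\mathbb A$, and $f_*=0$. If $\|z\|/r\le\kappa$, it satisfies (2.1) with $x^*=\tau\sum_iz_ic_i$. It is $L$-Lipschitz on $X$ when $p=1$. Moreover, $f(x)>\epsilon$ exactly when $\varphi(\pi(x)/\tau)>r$, and a query to $f$ is simulated by one query to $\varphi$. It therefore suffices to construct hard functions $\varphi$ with $\|z\|/r\le\kappa$.

The adversary below keeps $q$ competing hypotheses, each with $q^2$ hidden coordinates. Its main cuts say that, if hypothesis $b$ is true, then a certain set of coordinates carries mass. By nonnegativity, such a cut remains valid when hypothesis $b$ is false. The adversary can therefore make the method work through one hypothesis after another and then discard them.

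**Lemma 4.2.** *Let $q,D\ge1$ be integers and $r=1/(4q)$. Let $\mu_0,\dots,\mu_D$ be positive integers such that*
$$\mu_{d-1}\le\omega_d\mu_d/20\quad(1\le d\le D),\qquad\text{where }\ \omega_d:=\min\{1,\sqrt{q/\mu_d}\}\quad(0\le d\le D).\tag{4.2}$$
*Suppose that $n\ge q+q^3\mu_D$ and $N\le q^3D/2$. Then one can reply to adaptively chosen points $x_1,\dots,x_N\in\mathbb R^n$ with affine functions $h_1,\dots,h_N$ so that $h_t(x_t)>0$ for each $t$, and so that at the end some $z\in\mathbb R^n_+$ with $\|z\|=\sqrt2$ satisfies*
$$h_t\le0\ \text{ on }\ \mathbb R^n_+\cap\mathbf B(z,r)\qquad(1\le t\le N).$$

*Proof.* Denote the first $q$ coordinates of $y$ by $u_1(y),\dots,u_q(y)$. Among the other coordinates choose disjoint *groups* $I_{b,i}$ of size $\mu_D$, for $b\le q$ and $i\le q^2$. Write $y(I)=\sum_{j\in I}y_j$.

Each group has a level $d(b,i)$, initially $D$, and always has size $\mu_{d(b,i)}$. We also maintain a set $\mathcal B$ of live indices, initially $\{1,\dots,q\}$. In terms of the current groups, put
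$$S_b(y)=\sum_i\omega_{d(b,i)}\,y(I_{b,i}).$$
A query $x$ is answered according to the first case that applies.

*Case 1: the $j$-th coordinate of $x$ is negative for some $j$.* Take $h(y)=-y_j$.

*Case 2: $\sum_{b\in\mathcal B}u_b(x)<3/4$.* Take $h(y)=3/4-\sum_{b\in\mathcal B}u_b(y)$.

*Case 3: $\sum_bS_b(x)>2q$.* Take $h(y)=\sum_bS_b(y)-2q$.

If none of these applies, then $x\ge0$, $\sum_{b\in\mathcal B}(u_b(x)-r)\ge\frac12$ and $\sum_bS_b(x)\le2q$. Hence some $b\in\mathcal B$ satisfies
$$u_b(x)>r,\qquad S_b(x)\le4q\,(u_b(x)-r).$$
Fix such a $b$.

*Case 4: more than half of the groups $I_{b,i}$ have level $0$.* Remove $b$ from $\mathcal B$ and take $h(y)=u_b(y)-r$.

*Case 5: at least half of these groups have positive level.* One of them, say $I$ of level $d\ge1$, satisfies $\omega_d\,x(I)\le8(u_b(x)-r)/q$. Let $I'\subset I$ index the $\mu_{d-1}$ smallest coordinates of $x$ in $I$. By (4.2), $x(I')\le\frac25(u_b(x)-r)/q$. Replace $I$ by $I'$, lower its level by one, and take
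$$h(y)=\frac{u_b(y)-r}{2q}-y(I').$$

In every case $h(x)>0$. An index is removed only after more than $q^2D/2$ occurrences of Case 5 for that index. So some $b^*$ is still live after $N$ queries. Let $z$ have $u_{b^*}(z)=1$, the value $1/q$ at one coordinate of each final group $I_{b^*,i}$, and zeros elsewhere. Then $\|z\|=\sqrt2$. The chosen coordinates also belong to all earlier versions of their groups.

Let $y\ge0$ with $\|y-z\|\le r$. We check that $h(y)\le0$ in each case.

- Case 1 is clear.
- In Case 2, $b^*\in\mathcal B$ and $u_{b^*}(y)\ge1-r\ge3/4$.
- In Case 3, $\sum_bS_b(z)\le q$. The linear form $\sum_bS_b$ has squared norm at most $q^3\cdot q$, so $\sum_bS_b(y)\le q+rq^2\le2q$.
- In Case 4, $b\ne b^*$, so $u_b(y)\le r$.
- In Case 5 with $b\ne b^*$, we have $u_b(y)\le r$ and $y(I')\ge0$. With $b=b^*$, we have $u_b(y)-r\le1$ and $y(I')\ge1/q-r>1/(2q)$. □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge120$ and $n\ge\kappa^4$. Consider a deterministic method that may query any point of $\mathbb A$ and receives the germ of $f$ at that point. Then there is a continuous quasi-convex $f:\mathbb A\to\mathbb R$ satisfying (2.1) such that*
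$$f(x_t)>f_*+\epsilon\qquad\text{for all }t\le c\,\kappa^3\ln(\kappa\ln n).$$
*If $p=1$, this function is $L$-Lipschitz on $X$.*

*Proof.* Let $\lambda\ge1$ be the largest integer such that $q:=20^\lambda$ satisfies $6q\le\kappa$. Let $\nu\ge0$ be the largest integer with $q^4\,20^{2^{\nu+1}}\le n$; it exists because $n\ge6^4q^4$. Put $D=\lambda+\nu$ and
$$\mu_d=20^d\quad(0\le d\le\lambda),\qquad\mu_{\lambda+j}=q\,20^{2^{j+1}-2}\quad(0\le j\le\nu).$$
Then (4.2) holds with equality, and $q+q^3\mu_D\le n$. By maximality, $\kappa<120q$ and $\log_{20}n<4\lambda+2^{\nu+2}$. These give $\ln\kappa\le9\lambda$ and $\ln\ln n\le4\lambda+\nu$. Hence
$$N:=\frac{q^3D}2\ge\frac1{26}\Big(\frac{\kappa}{120}\Big)^3\ln(\kappa\ln n).$$

Run the adversary of Lemma 4.2, and answer the $t$-th query with the germ of $r+F_t$, where
$$F_t(y):=\max_{i\le t}\ \beta_i\big(h_i(y)-\tfrac12h_i(x_i)\big).$$
Choose $\beta_t>0$ so small that the $t$-th term is $1$-Lipschitz and is strictly less than $F_i(x_i)$ at $x_i$, for every $i<t$. This is possible because $F_i(x_i)>0$.

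The function $F=F_N$ then agrees with $F_t$ near $x_t$ for each $t$, and it is negative on $\mathbb R^n_+\cap\mathbf B(z,r)$. Apply Lemma 4.1 with $K$ so large that also $KF(x_t)>\|x_t-z\|$ for all $t$. The resulting $\varphi$ is consistent with every answer, and $\varphi(x_t)>r$ for all $t\le N$. Since $\|z\|/r=4\sqrt2\,q\le\kappa$, formula (4.1) gives the required $f$. □

By Lemma 4.1, each germ used in this proof determines a valid first-order answer. Theorems 3.7 and 4.3 therefore establish (1.3).

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for every matrix symmetric cone of rank $n$ and all $L,p,R,\epsilon>0$ with $\kappa\ge120$ and $n\ge\kappa^4$,*
$$c\,\kappa^3\ln(\kappa\ln n)\ \le\ \mathcal N\ \le\ C\,\kappa^3\ln(\kappa\ln n).$$

Finally, we show that randomization does not restore the exponent $2$.

**Theorem 4.5.** *Let $\kappa\ge480$, $n\ge\kappa^{12}$ and $q=\lfloor\kappa/12\rfloor$. For every randomized method making $N\le q^3/60$ queries, there are a continuous quasi-convex $f$ satisfying (2.1) and a first-order oracle for $f$ such that the method finds an $\epsilon$-optimal point with probability at most $1/3$. If $p=1$, this function is $L$-Lipschitz on $X$.*

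*Proof.* We construct a random instance, drawn from a finite family, on which every deterministic method succeeds with probability at most $1/3$. Averaging then gives the theorem.

Let $r=1/(8q)$. Keep the coordinates $u_b$, and choose $q^3$ disjoint groups $I_{b,i}$ of size $q^9$. Draw $j(b,i)\in I_{b,i}$ and $b^*\in\{1,\dots,q\}$ uniformly and independently. Consider, in a fixed order, the convex *pieces*
$$\|y\|-2,\qquad\frac34-\sum_bu_b(y),\qquad h_{b,i}(y)=\frac{u_b(y)-2r}{2q}-y_{j(b,i)},\qquad k_b(y)=\frac{u_b(y)-3r}{2q}.$$
Let $qF_0$ be the maximum of all pieces, and let $qF$ be the maximum of all pieces except $k_{b^*}$. Let $z$ have $u_{b^*}(z)=1$, the value $1/q$ at each $j(b^*,i)$, and zeros elsewhere. Then $\|z\|/r=8\sqrt2\,q\le\kappa$. The function $F$ is $1$-Lipschitz. It is negative on $\mathbb R^n_+\cap\mathbf B(z,r)$, by $\sqrt2+r<2$ and the checks made in Lemma 4.2.

The maximum of the first two pieces and of all the $k_b$ is positive everywhere and grows linearly. So we can fix one $K$, admissible in Lemma 4.1 for all outcomes, with $KF_0(y)>\|y\|+\sqrt2$ for all $y$. Let $\varphi$ be the resulting function. Where $KF(x)>\|x-z\|$, its oracle returns $r+F(x)$ and the gradient of the first maximal piece of $qF$. Elsewhere it returns any valid answer.

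Consider the *reference run*, in which the method receives $r+F_0(x)$ and the gradient of the first maximal piece of $qF_0$. We say that this piece is *selected*. The reference run is independent of $b^*$. If it never selects $k_{b^*}$, then it coincides with the run on $\varphi$, all observed values exceed $r$, and the method fails.

Suppose that $k_b$ is selected at $x$. Comparing it with $\|x\|-2$ and with $h_{b,i}(x)$ gives
$$\|x\|\le3,\qquad x_{j(b,i)}\ge\frac1{16q^2}\quad(1\le i\le q^2).$$
Call a coordinate *heavy* if it is at least $1/(16q^2)$ in some query of norm at most $3$. A run has at most $2304q^4N\le q^8$ heavy coordinates.

Each selected piece is one of at most $2+q+q^{12}\le q^{13}$ possible functions. The sequence of selected functions determines all queries, and hence the set of heavy coordinates. A fixed set of at most $q^8$ coordinates contains each $j(b,i)$ with probability at most $1/q$, independently. Take a union bound over the sequences of selected functions and over the subsets of $\{1,\dots,q\}$. The probability that at least $q/4$ different pieces $k_b$ are selected is then at most
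$$q^{13N}\,2^q\,q^{-q^3/4}\le2^qq^{-q^3/30}<\tfrac1{12}.$$
Since $b^*$ is independent of the reference run, the success probability is at most $\frac1{12}+\frac14=\frac13$. Formula (4.1) transfers the result to $X$. □

**Remark 4.6.** (i) If $f$ is convex and $L$-Lipschitz on $X$, its subgradients at interior points have norm at most $L$. The classical projected subgradient method on $X+tI$, with small $t>0$, then needs only $O(\kappa^2)$ steps for every $n$. The additional factor in Theorem 4.4 is thus due to quasi-convexity.

(ii) Lemma 4.2 also applies with $D=1$, $\mu_0=1$, $\mu_1=20$ and any integer $q\ge20$ satisfying $6q\le\kappa$ and $21q^3\le n$. Combining this with Theorem 3.7 and the center of gravity method gives, on $\mathbb R^n_+$ and for all $n\ge3$ and $\kappa\ge120$,
$$c\min\{n,\kappa^3\}\le\mathcal N\le C\min\{n\ln\kappa,\ \kappa^3\ln(\kappa\ln n)\}.$$

(iii) The results concern cones, with $R$ measured from the apex, and we make no claim for general convex constraint sets. The constants in (3.1) are large and have not been optimized. We do not know whether randomized methods need the logarithmic factor in (1.3).
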